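# Integrated log-quantile estimation of the conditional tail index when the covariates react to past responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardes and Stupfler proved that weighted integrals of a local log-quantile estimator are asymptotically normal estimators of the conditional tail index for independent and identically distributed data. We let each covariate depend on the whole past, and assume that the law of a response given the past has a Pareto-type tail satisfying local second-order conditions. When the local numbers of extremes have a deterministic order of magnitude, we give a condition on the influence of the extremes on these numbers. Required of every coupling of the responses with later covariates, it is necessary and sufficient for the standardized estimator to be asymptotically normal and independent of these numbers under every such coupling. It covers the original theorem, under weaker hypotheses, and recurrent Markov designs with a local minorization. We also draw the logarithm of the tail fraction uniformly from an interval of length $w(M)$, where $M\to\infty$ is the local sample size. Under negligible bias and regularity conditions on $w$ and the weights, asymptotic normality then holds for every design if and only if $w(z)/\log\log z\to\infty$.

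**AMS Subject Classifications:** 62G05, 62G20, 62G32, 62L12.

**Keywords:** Heavy-tailed distribution, tail index, random covariate, feedback, asymptotic normality.

## 1 Introduction

Covariates recorded along with extreme events are often affected by those events. An insurer revises its portfolio after large claims, and a fall in prices alters the state of the market on the following day. The risk attached to a covariate value $x$ is measured by the conditional tail index $\gamma(x)$, which is usually estimated by applying a relative of the Hill estimator [17] to the responses whose covariates are near $x$. In such situations, the size of this local sample depends on the extremes it contains.

For independent data, we refer to Gardes and Girard [14] for fixed designs and to Daouia et al. [8] for random ones. Our starting point is Theorem 2 of Gardes and Stupfler [15]. It gives the asymptotic normality of integrated log-quantile estimators, which are local versions of the kernel estimators of Csörgő et al. [7], for i.i.d. pairs with covariates in a metric space.

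The closest results under dependence are those of Daouia et al. [10] for $\alpha$-mixing series and Bladt et al. [4] for stationary $\beta$-mixing series. Li and Peng [21] treat locally stationary series, and Daouia et al. [9] give high-level sufficient conditions for heterogeneous data. To our knowledge, none of these works covers a local sample size which reacts to the responses and remains random in the limit.

For means and regression functions this difficulty is well known, see Bibaut and Kallus [3]. It disappears when the sample size is asymptotically deterministic (Anscombe [1], Lai and Wei [20]). Random normalizations have been studied for recurrent chains (Kesten [19], Karlsen and Tjøstheim [18], Guerre [16]) and for integrated processes (Wang [23]).

We determine here how much feedback the estimators of [15] tolerate. Theorem 1 concerns designs whose local numbers of extremes have a deterministic order $k$. A certain sum of influences is then always $O_P(\sqrt k)$, and replacing $O_P$ by $o_P$ is the exact condition for normality, in the sense described in the abstract. Theorem 2 allows any feedback, provided the local sample size diverges and the bias is negligible. It identifies how widely the tail fraction must be randomized. Both theorems model the law of a response given the whole past. The mixing results above model its law given the current covariate only, so neither setting contains the other.

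Several ideas come from elsewhere. Relating influences to correlations with linear statistics is in the spirit of Benjamini et al. [2]. Observation-dependent exceedance probabilities appear in Einmahl et al. [12]. Theorem 2 draws on almost sure central limit theory (Brosamler [6]), the logarithmic Hill plot (Drees et al. [11]) and the Erdős–Rényi law [13].

Section 2 describes the model, Section 3 states the results, Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

## 2 Framework

Fix a point $x$ of a metric space, and let $B$ be the closed ball with center $x$ and radius $h=h_n$. Random objects may depend on $n$.

A *design* consists of a filtration $(\mathcal F_t)_{0\le t\le n}$ and, for $1\le t\le n$, of a covariate $X_t$ and a nonincreasing random function $q_t:(0,1)\to[0,\infty)$, both $\mathcal F_{t-1}$-measurable. A *driving sequence* is an adapted sequence $(V_t)$ such that $V_t$ is standard uniform and independent of $\mathcal F_{t-1}$. The responses are
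$$Y_t=q_t(V_t).$$
Thus $q_t(\alpha)$ is the quantile of order $1-\alpha$ of $Y_t$ given the past. A design generally admits many driving sequences. They give the responses the same conditional laws, but couple them differently with later covariates.

The *regression case* is $q_t=q(\cdot|X_t)$ for a nonrandom function $q$. It includes the i.i.d. model of [15], by placing all the covariates in $\mathcal F_0$.

Let $I_t=\mathbb I\{X_t\in B\}$ and $M=\sum_t I_t$, and let $Y_{(1)}\ge\dots\ge Y_{(M)}$ be the responses with $I_t=1$. For a real number $K\in[1,M)$, the estimator of $\gamma=\gamma(x)>0$ is
$$\widehat\gamma=\frac1K\sum_{i\le K}\Phi(i/K)\,i\log\frac{Y_{(i)}}{Y_{(i+1)}}.\tag{1}$$
Statistics are set to $0$ when undefined. With $K=Mu(M)$, summation by parts shows that (1) is the estimator of [15] with tail fraction $u(M)$. We assume throughout:

**(W)** $\Phi$ is a nonincreasing, left-continuous, square-integrable probability density on $(0,1]$.

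This follows from condition (A1) of [15]. We set $\Phi=0$ on $(1,\infty)$ and write $\|\cdot\|$ for the norm of $L^2(0,\infty)$. The set of regularly varying functions of index $b$ is $RV_b$, and $G$ is a standard Gaussian variable.

## 3 Asymptotic properties

### 3.1 Main results

We first let $K\ge0$ be any $\mathcal F_n$-measurable variable, regarded as part of the design. Let $k=k_n\to\infty$ be deterministic.

**(M)** There are constants $y_n>0$, $\lambda\in\mathbb R$, $\rho\le0$, $\eta\in(0,1/2)$ and $\mathcal F_{t-1}$-measurable variables $\pi_t\ge0$, positive exactly when $I_t=1$, such that $\max_t\pi_t\xrightarrow{P}0$ and, for every $L>1$,
$$\max_{t:I_t=1}\ \sup_{1/(Lk)\le s\le L}s^\eta\left|\sqrt k\left(\log\frac{q_t(\pi_ts)}{y_n}+\gamma\log s\right)-\lambda\int_s^1v^{-\rho-1}dv\right|\xrightarrow{P}0.\tag{2}$$

Here $\pi_t$ approximates the conditional probability of exceeding $y_n$. Neither quantity is used by the estimator. Put
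$$\kappa_n=\frac Kk,\qquad\Lambda_n=\frac1k\sum_t\pi_t,\qquad\Xi_n=(\kappa_n,\Lambda_n).$$

**(D1)** The sequence $(\Xi_n)$ is asymptotically tight in $(0,\infty)^2$.

Conditions (M) and (D1) do not involve the driving sequence. The influence of the $t$-th response on a square-integrable variable $\Theta$ is
$$D_t[\Theta]=E(\Theta|\mathcal F_{t-1},V_t)-E(\Theta|\mathcal F_{t-1}).$$

**(D2)** For every $L>1$ and every bounded continuous function $\psi$,
$$\sum_t\big|D_t[\psi(\Xi_n)]\big|\,\mathbb I\{V_t\le L\pi_t\}=o_P(\sqrt k).\tag{3}$$

Under (M) and (D1), the left-hand side of (3) is always $O_P(\sqrt k)$, see (10) below. Define
$$T_n=\sqrt K(\widehat\gamma-\gamma)-\lambda\kappa_n^{1/2-\rho}\Lambda_n^{\rho}\int_0^1\Phi(s)s^{-\rho}ds .$$

**Theorem 1.** *Assume (W), (M) and (D1).*

*i) For every driving sequence, $T_n=O_P(1)$.*

*ii) If (D2) holds, then $T_n$ is asymptotically $\mathcal N(0,\gamma^2\|\Phi\|^2)$ and independent of $\Xi_n$: for all bounded continuous $\psi$ and $f$,*
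$$E[\psi(\Xi_n)f(T_n)]-E\psi(\Xi_n)\,Ef(\gamma\|\Phi\|G)\to0.\tag{4}$$

*iii) Property (4) holds for every driving sequence if and only if (D2) holds for every driving sequence.*

The criterion does not involve $\Phi$. Hence, if (4) holds for every driving sequence with one weight function, it does so with all of them.

Our second result places no restriction on the feedback. It uses the second-order condition of [15].

**(S)** We are in the regression case, and $q(1/z|x)=c_0z^\gamma\exp\left(\int_1^z\Delta(v)\,dv/v\right)$ for $z>1$, with $c_0>0$. Either $\Delta=0$, or $\Delta$ has ultimately constant sign and $|\Delta|\in RV_\rho$ with $\rho<0$.

Let
$$\omega(\alpha_0)=\sup_{\alpha_0\le\alpha\le1/2}\ \sup_{x'\in B}\left|\log\frac{q(\alpha|x')}{q(\alpha|x)}\right|.$$

**Theorem 2.** *Assume (W) and $\int\Phi^{2+\delta}<\infty$ for some $\delta>0$. Let $u\in RV_{-a}$ with $a\in(0,1)$. Let $w$ be nondecreasing and slowly varying, with $w(z)\to\infty$ and $\limsup w(z)/\log z<1-a$. Take*
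$$K=Mu(M)e^{-\zeta w(M)},$$
*where $\zeta$ is standard uniform and independent of $\mathcal F_n$.*

*i) Suppose that $w(z)/\log\log z\to\infty$. For every design and driving sequence satisfying (S), $M\xrightarrow{P}\infty$ and*
$$\sqrt K\left(|\Delta(M/K)|+\omega(M^{-1-\delta})\right)\xrightarrow{P}0,\tag{5}$$
*we have $\sqrt K(\widehat\gamma-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2\|\Phi\|^2)$.*

*ii) Suppose that $w(z)/\log\log z\not\to\infty$ and that $B$ is not the whole space. Then this convergence fails for some design with $M\ge\sqrt n$ and i.i.d. Pareto responses, for which the left-hand side of (5) is zero.*

For instance, part i) applies to the tail fraction $M^{-\alpha}$ with $\alpha$ drawn uniformly from an interval $[a_1,a_2]\subset(0,1)$, $a_1<a_2$. The choice $w(z)=(\log\log z)^2$ reduces the number of order statistics only by a factor $M^{o(1)}$. The mechanism is particular to extremes: widely separated tail fractions give nearly independent estimates, and a design cannot distort most of them at once.

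### 3.2 Discussion of the hypotheses

In this section, $u\in RV_{-a}$ with $a\in(0,1)$. We first give explicit conditions for (M) and (D1).

**Proposition 1.** *Assume (S), and let $m=m_n\to\infty$ be deterministic with $\log(M/m)=O_P(1)$. Put $K=Mu(M)$, $u_n=u(m)$ and $k=mu_n$. Suppose that $\sqrt k\Delta(1/u_n)\to\lambda$, that $q(u_n|x')/q(u_n|x)\to1$ uniformly in $x'\in B$, and that for some $\eta\in(0,1/2)$ and all $L>1$,*
$$\sqrt k\sup_{x'\in B}\ \sup_{1/(Lk)\le s\le L}s^\eta\left|\log\frac{q(u_ns|x')}{q(u_n|x')}-\log\frac{q(u_ns|x)}{q(u_n|x)}\right|\to0.\tag{6}$$
*Then (M) and (D1) hold with $y_n=q(u_n|x)$ and $\pi_t=u_nI_t\,(q(u_n|X_t)/y_n)^{1/\gamma}$. Moreover, $\Xi_n=((M/m)^{1-a},M/m)+o_P(1)$.*

The next two results verify (D2).

**Proposition 2.** *Assume (M) and (D1). Then (D2) holds for every driving sequence in each of the following cases.*

*i) $\Xi_n$ is $\mathcal F_0$-measurable, or converges in probability to a constant.*

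*ii) There are adapted random vectors $\varepsilon_t$, with $\varepsilon_t$ independent of $\mathcal F_{t-1}$, having one fixed centered square-integrable law and the following property. List those $\varepsilon_t$ retained by some predictable rule, and complete the list by independent copies. For some $\ell_n\to\infty$, let $\mathbb B_n(s)$ be $\ell_n^{-1/2}$ times the sum of its first $\lfloor\ell_ns\rfloor$ terms. Then $(\mathbb B_n,\Xi_n)$ converges in finite-dimensional distributions to $(\mathbb B,\Xi)$, where $\Xi$ is a measurable function of the Brownian motion $\mathbb B$.*

**Proposition 3.** *Let $(Z_t)_{t\ge0}$ be a homogeneous $(\mathcal F_t)$-Markov chain on a standard Borel space, with kernel $P$, the chain and filtration not depending on $n$. Let $X_t=X(Z_{t-1})$ and $h_n\le h_0$. Suppose that the set $\mathcal C_0$ of states $z$ with $X(z)$ within distance $h_0$ of $x$ is almost surely visited infinitely often. Suppose also that, for some $r\ge1$, $\epsilon>0$ and probability measure $\nu$,*
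$$\frac1r\sum_{j=1}^rP^j(z,\cdot)\ge\epsilon\nu,\qquad z\in\mathcal C_0.\tag{7}$$
*If $m=EM\to\infty$, then $\log(M/m)=O_P(1)$.*

*If, further, $K=Mu(M)$, $k=mu(m)$ and $\pi_t=u(m)I_tc_n(Z_{t-1})$ with $c_n$ uniformly bounded away from $0$ and $\infty$, then (D1) holds, and (D2) holds for every driving sequence.*

Proposition 3 requires no stationarity, no mixing rate and no regular variation of return times. Combining Theorem 1 with Propositions 1 and 2 gives the following statement.

**Corollary 1.** *Assume (W), the hypotheses of Proposition 1 and $M/m\xrightarrow{P}1$. Then*
$$\sqrt k(\widehat\gamma-\gamma)\xrightarrow{d}\mathcal N\left(\lambda\int_0^1\Phi(s)s^{-\rho}ds,\ \gamma^2\|\Phi\|^2\right).$$

This contains Theorem 2 of [15]. Indeed, for i.i.d. pairs $M$ is binomial, so $M/EM\to1$ in probability, and the oscillation condition of that theorem implies both of ours. The additional restrictions on $\Phi$ in its condition (A2) are not needed.

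The oscillation condition is weaker as well. Suppose that the representation in (S) holds near $x$, with $\gamma$, $\log c_0$ and $\Delta(v)$ Hölder continuous of order $\beta$ in the covariate, uniformly in $v$. Then $\sqrt k\,h^\beta\to0$ suffices here, whereas the condition of [15] generally requires $\sqrt k\,h^\beta\log m\to0$.

## 4 Examples

*Feedback through the tail.* Let $Y_t=V_t^{-\gamma}$, $m=\lfloor n/2\rfloor$ and $K=Mu(M)$. Sample at $x$ until time $m$. Leave the ball for good if the current estimate exceeds $\gamma$, and otherwise stay until time $2m$. Proposition 1 applies. By Lemmas 3 and 4 below, the standardized estimates at times $m$ and $2m$ converge jointly to standard Gaussian variables $G_1,G_2$ with correlation at most $2^{-1/2}$. Hence
$$P(T_n>0)\to\tfrac12+P(G_1\le0<G_2)>\tfrac12 .$$
Normality fails, and so does (D2).

*Feedback through the bulk.* In the same example, leave at time $m$ if $\sum_{t\le m}\operatorname{sign}(1/2-V_t)>0$. By the same computation, the standardized sign statistic at time $M$ is not asymptotically normal. Proposition 2 ii) nevertheless applies, so $T_n$ is asymptotically normal.

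*Random walks.* Let $X_{t+1}=X_t+\varepsilon_t$ be a recurrent random walk on $\mathbb R$ or $\mathbb R^2$ whose steps have a density. The step $\varepsilon_t$ is independent of $\mathcal F_{t-1}$, but may have infinite variance and depend arbitrarily on $V_t$. The two-step density is bounded below on a ball, so (7) holds for small $h_0$. If $m=EM\to\infty$ and the tail conditions of Proposition 1 hold, then (4) follows.

## 5 Concluding remarks

We have extended the limit theorem of [15] to covariates which react to past responses, with a converse for each of the two main results. The necessity in Theorem 1 concerns property (4) under all driving sequences. We do not claim that (D2) is necessary for marginal normality under a single one. Theorem 2 is sharp for the stated randomization of (1), and makes no claim of optimality among all estimators. Extreme conditional quantiles under feedback would be a natural next problem.

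## Appendix

### A.1 Auxiliary results and their proofs

The letters $C,c$ denote positive constants which may change from line to line. Let $\mu$ be the measure on $(0,1]$ with $\mu([s,1])=\Phi(s)$. For $b>1/2$, we have $\int s^b\mu(ds)=b\int s^{b-1}\Phi(s)ds<\infty$. For any numbers $z_i$,
$$\sum_{i\le K}\Phi(i/K)\,i\,(z_i-z_{i+1})=\int\sum_{i\le Ks}(z_i-z_{\lfloor Ks\rfloor+1})\,\mu(ds).\tag{8}$$

Put $\Phi_1(s)=\int_s^\infty\Phi(v)dv/v$ and $\varphi=\Phi_1-\Phi$. By Hardy's inequality, $\Phi_1\in L^p$ whenever $\Phi\in L^p$, $1\le p<\infty$. Fubini's theorem gives $\int\Phi_1=1$ and $\int\Phi_1^2=2\int\Phi\Phi_1$. Therefore $\int\varphi=0$ and $\|\varphi\|=\|\Phi\|$.

The first lemma is a form of Doob's optional skipping theorem.

**Lemma 1.** *Let $p_t\in[0,1]$ be $\mathcal F_{t-1}$-measurable, and call $t$ selected if $V_t\le p_t$. Let $N_t$ count the selected times up to $t$, and $N=N_n$. Let $U_1,\dots,U_N$ be the successive selected values of $V_t/p_t$, completed by independent uniforms independent of $\mathcal F_n$. Then $(U_j)_{j\ge1}$ is i.i.d. standard uniform.*

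**Proof of Lemma 1.** Let $g_1,\dots,g_J$ be bounded complex functions on $(0,1)$ with integral $1$, and put $\Pi_t=\prod_{j\le N_t\wedge J}g_j(U_j)$. Then
$$\Pi_t-\Pi_{t-1}=\Pi_{t-1}\big(g_{N_{t-1}+1}(V_t/p_t)-1\big)\mathbb I\{V_t\le p_t,\ N_{t-1}<J\}\tag{9}$$
has conditional mean zero given $\mathcal F_{t-1}$. Hence $E\prod_{j\le J}g_j(U_j)=E\Pi_n=1$, which identifies the law. ∎

Except in the proof of Theorem 2, we take $p_t=L\pi_t\mathbb I\{L\pi_t\le1/2\}$ for a fixed $L$. With probability tending to one, $p_t=L\pi_t$ for all $t$. The martingale $N_t-\sum_{j\le t}p_j$ has predictable variation $O_P(k)$ by (D1), so Lenglart's inequality gives $N/(Lk)=\Lambda_n+o_P(1)$.

The variables $D_t[\Theta]$ are projections of $\Theta$ on mutually orthogonal subspaces. Thus
$$\mathcal I(\Theta):=\frac1{\sqrt k}\sum_t|D_t[\Theta]|\,\mathbb I\{V_t\le p_t\}\le\left(\frac Nk\sum_tD_t[\Theta]^2\,\mathbb I\{V_t\le p_t\}\right)^{1/2},\quad E\sum_tD_t[\Theta]^2\le E\Theta^2.\tag{10}$$
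Since $\mathcal I$ is subadditive, we may, when proving (D2), replace $\psi(\Xi_n)$ by variables approximating it arbitrarily well in $L^2$ as $n\to\infty$.

For i.i.d. uniforms with order statistics $U_{1,N}<\dots<U_{N,N}$, define
$$H_\rho(N,K)=\frac1K\sum_{i\le K}\Phi(i/K)\,i\int_{NU_{i,N}/K}^{NU_{i+1,N}/K}v^{-\rho-1}dv,\qquad r(K)=\frac1{\sqrt K}\int_0^K\min(1,v^{-2/3})\Phi(v/K)dv.$$
Since $s\Phi(s)^2\le\int_0^s\Phi^2$, dominated convergence gives $r(K)\to0$. If $\Phi\in L^{2+\delta}$, then $\sqrt s\,\Phi(s)\le Cs^c$ and $r(K)=O(K^{-c})$ for some $c>0$.

The next lemma is a Bahadur-type expansion which holds simultaneously in $N$ and $K$.

**Lemma 2.** *Fix $A>1$ and $\rho\le0$. There are variables $\Upsilon_\ell\ge1$, with $P(\Upsilon_\ell>z)\le Cz^{-c}$ uniformly in the integer $\ell$, such that for all $N\in[\ell/A,\ell]$, $i\le N$ and $K\in[1,N/2]$:*

*i) $i/\Upsilon_\ell\le NU_{i,N}\le i+\Upsilon_\ell\,i^{0.55}$;*

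*ii) $\left|H_\rho(N,K)-\int\Phi(s)s^{-\rho}ds\right|\le\Upsilon_\ell K^{-0.45}$;*

*iii) $\left|\sqrt K(H_0(N,K)-1)-K^{-1/2}\sum_{j\le N}\varphi(NU_j/K)\right|\le\Upsilon_\ell\,r(K)$.*

**Proof of Lemma 2.** Let $\Gamma(v)=\#\{j\le N:NU_j\le v\}$ and $e(v)=\Gamma(v)-v$. For integers $0\le i<j\le\ell$ and $z\ge1$, Bernstein's maximal inequality gives
$$P\left(\max_{N\le\ell}\Big|\sum_{l\le N}\Big(\mathbb I\{i<\ell U_l\le j\}-\frac{j-i}\ell\Big)\Big|>z\sqrt{j-i}\,j^{1/20}\right)\le2e^{-zj^{1/20}/3}.$$
These bounds sum to at most $Ce^{-z/3}$. Also $P(\ell U_{1,\ell}\le A/z)\le A/z$. Approximating an interval from inside and outside by grid intervals, we obtain $\xi\ge1$, with $P(\xi>z)\le C/z$, such that for all the relevant $N$ and $0\le v\le v'\le N$,
$$NU_{1,N}>1/\xi,\qquad|e(v')-e(v)|\le\xi(1+v'-v)^{1/2}(1+v')^{1/20}.\tag{11}$$

Write $\lesssim$ for an inequality up to a factor $C\xi^C$. By (11), $|e(v)|\lesssim\min(v,v^{0.55})$. Since $\Gamma(NU_{i,N})=i$, it follows that $i\lesssim NU_{i,N}\lesssim i$ and $|NU_{i,N}-i|\lesssim i^{0.55}$. This proves i).

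For $0<v\le N/2$, let $\tau=NU_{\lfloor v\rfloor+1,N}$ and $S_\rho(v)=\int_0^\tau\Gamma(z)z^{-\rho-1}dz$. Then
$$H_\rho(N,K)=K^{\rho-1}\int S_\rho(Ks)\mu(ds).$$
If $v<1$, then $S_\rho(v)=0$. If $v\ge1$, then $v\lesssim\tau\lesssim v$ and $|\tau-v|\lesssim v^{0.55}$. In both cases,
$$\left|S_\rho(v)-\frac{v^{1-\rho}}{1-\rho}\right|\lesssim v^{0.55-\rho}.$$
Integration at $v=Ks$ gives ii).

Finally, let $\mathcal L(v)=\int_0^v\Gamma(z)dz/z-\Gamma(v)$, so that $\int\mathcal L(Ks)\mu(ds)=\sum_{j\le N}\varphi(NU_j/K)$. For $v\ge1$,
$$S_0(v)-v-\mathcal L(v)=\int_v^\tau e(z)\frac{dz}z+\big(e(v)-e(\tau)\big)+\big(\lfloor v\rfloor+1-v\big).$$
By (11), its absolute value is $\lesssim v^{0.1}+v^{0.325}+1\lesssim v^{1/3}$. For $v<1$, the left-hand side is $\lesssim v$ in absolute value, because $\Gamma(z)\lesssim z$. It is therefore always $\lesssim\int_0^v\min(1,z^{-2/3})dz$. Integrating at $v=Ks$ gives iii), with $\Upsilon_\ell=C\xi^C$. ∎

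**Lemma 3.** *On $[0,L]\times[1/L,L]$, the field*
$$\mathbb W_n(s,\sigma)=k^{-1/2}\sum_{j\le Lks}\varphi(LU_j/\sigma)$$
*converges weakly, for the uniform norm, to a continuous centered Gaussian field $\mathbb W$. The limit has independent increments in $s$ and variance $s\sigma\|\Phi\|^2$. Uniformly in $\sigma_0$,*
$$\Big(E\sup_s\sup_{|\sigma-\sigma_0|\le\epsilon}|\mathbb W(s,\sigma)-\mathbb W(s,\sigma_0)|^4\Big)^{1/4}\le C\sqrt\epsilon.\tag{12}$$

**Proof of Lemma 3.** If $F\in\{\Phi,\Phi_1\}$ and $\sigma\le\sigma'$, then $0\le F(\cdot/\sigma)\le F(\cdot/\sigma')$. Hence
$$\|F(\cdot/\sigma')-F(\cdot/\sigma)\|^2\le(\sigma'-\sigma)\|F\|^2.$$
The class $\{\varphi(L\,\cdot/\sigma)\}$ thus has $L^2$ bracketing numbers $O(\epsilon^{-2})$. A square-integrable class with polynomial bracketing numbers is Donsker, and the sequential empirical process of a Donsker class converges to the Kiefer–Müller process [22, Theorems 2.5.6 and 2.12.1]. This proves the convergence.

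The same inequality gives $E(\mathbb W(L,\sigma)-\mathbb W(L,\sigma'))^4\le C|\sigma-\sigma'|^2$. Kolmogorov's criterion, rescaled to an interval of length $2\epsilon$, gives (12) at $s=L$. Doob's inequality supplies the supremum over $s$. ∎

**Lemma 4.** *Assume (M) and (D1). Let $A>1$, $L=4A^2$ and $\sigma_n=\kappa_n/\Lambda_n$. For every driving sequence, on the event $\{\Xi_n\in[1/A,A]^2\}$,*
$$T_n=\gamma\kappa_n^{-1/2}\mathbb W_n(\Lambda_n,\sigma_n)+o_P(1).$$

**Proof of Lemma 4.** We work on this event and discard events of vanishing probability. Then $Lk/(2A)\le N\le2LAk$ and $1\le K\le N/2$. Lemma 2 therefore applies to the random pair $(N,K)$, with a factor $\Upsilon=O_P(1)$.

The ordered selected values of $V_t/\pi_t$ are $s_i=LU_{i,N}\ge i/(2A\Upsilon k)$. In particular $1/(ks_1)=O_P(1)$. Since (2) holds for every $L$, there is $\epsilon_n=o_P(1)$ such that, whenever $I_t=1$ and $s\in[s_1,L]$, the quantity $\log(q_t(\pi_ts)/y_n)$ lies between
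$$g^\pm(s)=-\gamma\log s+k^{-1/2}\left(\lambda\int_s^1v^{-\rho-1}dv\pm\epsilon_ns^{-\eta}\right).$$
As $\eta<1/2$, we have $s(g^\pm)'(s)=-\gamma+o_P(1)$ uniformly on $[s_1,L]$, so both functions decrease there. Unselected responses in the ball satisfy $\log(Y_t/y_n)\le g^+(L)$, by monotonicity of $q_t$. Consequently,
$$g^-(s_i)\le\log(Y_{(i)}/y_n)\le g^+(s_i),\qquad i\le N.$$

By (8), the error terms contribute to $\widehat\gamma$ at most
$$\frac{2\epsilon_n}{K\sqrt k}\int\sum_{i\le Ks}s_i^{-\eta}\,\mu(ds)\le\frac{C\epsilon_n\Upsilon^\eta}{\sqrt k}\int s^{1-\eta}\mu(ds)=o_P(k^{-1/2}).$$
With $\sigma'=LK/N$, we obtain
$$\widehat\gamma=\gamma H_0(N,K)+\lambda k^{-1/2}(\sigma')^{-\rho}H_\rho(N,K)+o_P(k^{-1/2}).$$
Now $(N/(Lk),\sigma')=(\Lambda_n,\sigma_n)+o_P(1)$. Parts ii) and iii) of Lemma 2 and the asymptotic equicontinuity in Lemma 3 complete the proof. ∎

For the last lemma, adopt the setting of Theorem 2. Let $\mathcal Q_N$ be the law of $u(N)e^{-\zeta w(N)}$, and put
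$$F_N=\int f\big(\sqrt{Nv}\,(H_0(N,Nv)-1)\big)\,\mathcal Q_N(dv).$$
Define $\widetilde F_N$ likewise, with the argument of $f$ replaced by $(Nv)^{-1/2}\sum_{j\le N}\varphi(U_j/v)$.

For large $N$, we have $N^c\le Nv\le N/2$ on the support of $\mathcal Q_N$. Moreover, by regular variation, the total variation distance between $\mathcal Q_N$ and $\mathcal Q_{N'}$ tends to zero when $N\to\infty$ and $N'/N\to1$.

**Lemma 5.** *If $w(z)/\log\log z\to\infty$ and $f$ is smooth with compact support, then $F_N\to Ef(\|\Phi\|G)$ almost surely.*

**Proof of Lemma 5.** Apply Lemma 2 with $A=2$ and $\ell=2^j$. By the Borel–Cantelli lemma, almost surely its factor $\Upsilon$ is eventually at most $(\log N)^C$. Since $r(K)=O(K^{-c})$, we get $F_N-\widetilde F_N\to0$ almost surely. Lindeberg's theorem gives $E\widetilde F_N\to Ef(\|\Phi\|G)$, so $EF_N$ has the same limit.

For fixed $N$, the variables $E_i=i\log(U_{i+1,N}/U_{i,N})$ are i.i.d. standard exponential, by Rényi's representation. Put $k_1=Nu(N)$ and $k_0=k_1e^{-w(N)}$. As a function of $(E_i)_{i\le k_1}$, the variable $F_N$ satisfies
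$$|\partial_iF_N|\le\frac C{w(N)}\int_{k_0}^\infty K^{-3/2}\Phi(i/K)dK=\frac C{w(N)\sqrt i}\int_0^{i/k_0}\frac{\Phi(s)}{\sqrt s}ds\le\frac{C\min(1,i/k_0)^c}{w(N)\sqrt i}.$$
Both $\sum_i(\partial_iF_N)^2$ and $\max_i|\partial_iF_N|$ are thus at most $C/w(N)$.

We use Talagrand's inequality in the form given by Bobkov and Ledoux [5]. If a function $F$ of independent standard exponentials satisfies $\sum_i(\partial_iF)^2\le\alpha^2$ and $\max_i|\partial_iF|\le\beta$, then
$$P(|F-EF|>\epsilon)\le2\exp\left(-c\min(\epsilon^2/\alpha^2,\epsilon/\beta)\right)$$
for a universal $c$. Here this gives the bound $2e^{-c_\epsilon w(N)}$.

Choose $\theta>0$ with $(1-\theta)(1+\delta/2)>1$, and let $n_j=\lceil\exp(j^\theta)\rceil$. Since $w(n_j)/\log j\to\infty$, the bound is summable along $(n_j)$. The result therefore holds along this sequence.

To fill the gaps, let
$$O_j=\int\max_{n_j\le N\le n_{j+1}}\Big|(n_jv)^{-1/2}\sum_{n_j<l\le N}\varphi(U_l/v)\Big|\,\mathcal Q_{n_j}(dv).$$
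We have $n_{j+1}/n_j-1=O(j^{\theta-1})$. The inequalities of Jensen, Doob and Rosenthal give
$$EO_j^{2+\delta}\le C\left(j^{-(1-\theta)(1+\delta/2)}+n_j^{-c}\right),$$
so $O_j\to0$ almost surely. Since $f(bz)-f(z)\to0$ uniformly in $z$ as $b\to1$, and $\mathcal Q_N$ is close to $\mathcal Q_{n_j}$ in total variation,
$$\max_{n_j\le N\le n_{j+1}}|\widetilde F_N-\widetilde F_{n_j}|\le CO_j+o(1)\to0.\qquad∎$$

### A.2 Proofs of the main results

**Proof of Theorem 1.** Part i) follows from Lemmas 3 and 4 and (D1).

*Part ii).* By (D1), it suffices to prove (4) for $\psi$ supported in some $(1/A,A)^2$. Take $L=4A^2$ and a subsequence along which $(\Xi_n,\mathbb W_n)$ converges to $(\Xi,\mathbb W)$, with $\Xi=(\kappa,\Lambda)$. We show that $\Xi$ and $\mathbb W$ are independent.

A linear combination of finitely many values of $\mathbb W_n$ has the form
$$\Sigma=k^{-1/2}\sum_{j\le J}f_j(U_j),\qquad J\le L^2k,$$
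where the $f_j$ belong to a fixed finite set of centered square-integrable functions. We must prove that $\operatorname{Cov}(\Theta,e^{\mathrm i\Sigma})\to0$ when $\Theta$ is a fixed bounded continuous function of $\Xi_n$. Truncating and recentering the $f_j$ changes $\Sigma$ by an arbitrarily small amount in $L^2$, uniformly in $n$. We may thus suppose them bounded.

In (9), take $g_j=e^{\mathrm if_j/\sqrt k}\big/\int_0^1e^{\mathrm if_j/\sqrt k}$. Then $|g_j|\le1+C/k$ and $|g_j-1|\le C/\sqrt k$, so $\Pi_t$ is uniformly bounded. The increment (9) is a function of $\mathcal F_{t-1}$ and $V_t$ with conditional mean zero. Therefore
$$E\Big[\Theta\prod_{j\le J}g_j(U_j)\Big]-E\Theta=E[\Theta(\Pi_n-1)]=E\sum_tD_t[\Theta](\Pi_t-\Pi_{t-1}).$$
The last sum is bounded by $C\mathcal I(\Theta)$, which is $o_P(1)$ by (D2). It has at most $J$ nonzero terms, so it is also bounded by $C(\sum_tD_t[\Theta]^2)^{1/2}$, which is bounded in $L^2$. Its expectation thus tends to zero. Multiplying by $Ee^{\mathrm i\Sigma}$ proves the claim.

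Given $\Xi\in(1/A,A)^2$, the variable $\kappa^{-1/2}\mathbb W(\Lambda,\kappa/\Lambda)$ is therefore $\mathcal N(0,\|\Phi\|^2)$. Lemma 4 gives (4).

*Part iii).* One implication is part ii). Suppose now that (4) holds for every driving sequence, and fix one such sequence $(V_t)$. By (10) and (D1), it suffices to prove $E\mathcal I(\psi(\Xi_n))\to0$ when $|\psi|\le1$, $\psi$ is supported in $(1/A,A)^2$ and $L=4A^2$, with $A$ arbitrarily large. We may restrict attention to a subsequence along which $\Xi_n\to\Xi$ in distribution.

Take a continuous partition of unity $\chi_1,\dots,\chi_J$ on $[A^{-2},A^2]$, with $J\le C/\epsilon$ and $\chi_i$ supported within distance $\epsilon$ of a point $\bar\sigma_i$ of this interval. Put
$$\psi_i(\kappa,\Lambda)=\psi(\kappa,\Lambda)\chi_i(\kappa/\Lambda),\qquad\Theta_i=\psi_i(\Xi_n).$$
The constants below do not depend on $i$ or $\epsilon$.

*Step 1: rearranging the influences.* Fix $i$ and write $D_t[\Theta_i]=d_t(V_t)$, where $d_t$ is an $\mathcal F_{t-1}$-measurable function with integral zero. Let $d_t^*$ be its nonincreasing rearrangement. The variable
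$$R_t=\operatorname{Leb}\{v:d_t(v)>d_t(V_t)\}+\operatorname{Leb}\{v\le V_t:d_t(v)=d_t(V_t)\}$$
is uniform given $\mathcal F_{t-1}$, and $d_t(V_t)=d_t^*(R_t)$ almost surely.

The function $\nabla_t(v)=d_t^*(v)-d_t^*(1-v)$ is nonnegative and nonincreasing on $(0,1/2)$. For $0<p\le1/2$,
$$\int_0^p|d_t-d_t^*(1/2)|\le\int_0^p\nabla_t,\qquad|d_t^*(1/2)|\le\int_0^{1/2}\nabla_t\le\frac1{2p}\int_0^p\nabla_t,$$
where the second bound uses $\int d_t=0$. Hence
$$\int_0^{p_t}|d_t|\le\frac32\int_0^{p_t}\nabla_t.\tag{13}$$

*Step 2: two new driving sequences.* The function $\varphi$ is left-continuous, has integral zero and has positive norm. Thus $\varphi\ge c>0$ on some interval $[\alpha,\alpha+\beta]\subset(0,1)$ with $\beta>0$. Let
$$e_t=\mathbb I\Big\{p_t>0,\ \sum_{j\le t}\pi_j\le Ak\Big\},\qquad b_t=\bar\sigma_i\pi_t.$$
Times with $e_t=0$ do not contribute to $\mathcal I(\Theta_i)$, since $\Theta_i=0$ on the $\mathcal F_{t-1}$-measurable event $\{\sum_{j\le t}\pi_j>Ak\}$. At those times put $V_t^\pm=V_t$.

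If $e_t=1$, then $p_t/(LA^2)\le b_t\le p_t/4$. Let $\vartheta_t$ act on $(0,b_t)$ by adding $\alpha b_t$ modulo $b_t$, and as the identity elsewhere. Let $R_t'=R_t$ if $R_t\in[\beta b_t,1-\beta b_t]$, and $R_t'=1-R_t$ otherwise. Put
$$V_t^+=\vartheta_t(R_t),\qquad V_t^-=\vartheta_t(R_t').$$
These maps are predictable and preserve Lebesgue measure, so $V^+$ and $V^-$ are driving sequences. When $e_t=1$,
$$E\Big[d_t(V_t)\big(\varphi(V_t^+/b_t)-\varphi(V_t^-/b_t)\big)\Big|\mathcal F_{t-1}\Big]=\int_0^{\beta b_t}\nabla_t(v)\varphi(\alpha+v/b_t)dv\ge c\int_0^{p_t}|d_t|,$$
by (13) and the monotonicity of $\nabla_t$.

The martingale sums $\Sigma^\pm=k^{-1/2}\sum_{t:e_t=1}\varphi(V_t^\pm/b_t)$ have second moments at most $A^3\|\Phi\|^2$. Each of their terms is a function of $\mathcal F_{t-1}$ and $V_t$. The last display therefore yields
$$E\mathcal I(\Theta_i)\le C\left(|E\Theta_i\Sigma^+|+|E\Theta_i\Sigma^-|\right).\tag{14}$$

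*Step 3: using normality.* Fix a sign, and construct $N$ and $\mathbb W_n$ from the corresponding sequence $V^\pm$. On $\{\Theta_i\ne0\}$, we have $\Sigma^\pm=\mathbb W_n(N/(Lk),\bar\sigma_i)$. Along any further subsequence on which $(\Xi_n,\mathbb W_n)$ converges, uniform integrability gives
$$E\Theta_i\Sigma^\pm\to E[\psi_i(\Xi)\mathbb W(\Lambda,\bar\sigma_i)].$$
By Lemma 4 and property (4) for $V^\pm$, the variable $\mathbb W(\Lambda,\kappa/\Lambda)$ is centered Gaussian given $\Xi\in(1/A,A)^2$. Hence $E[\psi_i(\Xi)\mathbb W(\Lambda,\kappa/\Lambda)]=0$. Subtracting this and using Hölder's inequality with (12), we get
$$\limsup|E\Theta_i\Sigma^\pm|\le C\sqrt\epsilon\,(E|\psi_i(\Xi)|)^{3/4}.$$
Finally, $\sum_i\psi_i=\psi$ and $\sum_i|\psi_i|\le1$. Summing (14) over $i$ gives
$$\limsup E\mathcal I(\psi(\Xi_n))\le C\sqrt\epsilon\,J^{1/4}\le C\epsilon^{1/4}.$$
Letting $\epsilon\to0$ completes the proof. ∎

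**Proof of Theorem 2.** *Part i).* Apply Lemma 1 with $p_t=I_t$, so that $N=M$. The law of $(U_j)$ does not depend on $n$, and $M\to\infty$ in probability. Any almost sure limit as $N\to\infty$ therefore holds in probability at $N=M$, whatever the dependence between $M$ and $(U_j)$. By Lemma 5,
$$Ef\big(\sqrt K(H_0(M,K)-1)\big)=EF_M\to Ef(\|\Phi\|G).$$

Use Lemma 2 i) with the almost sure bound on $\Upsilon$ from the proof of Lemma 5. With probability tending to one,
$$M^{-1-\delta}\le U_{1,M}\le U_{\lfloor K\rfloor+1,M}\le2K/M\le1/2.$$
On this event, monotonicity of the quantile functions gives
$$|\log Y_{(i)}-\log q(U_{i,M}|x)|\le\omega(M^{-1-\delta}),\qquad i\le K+1.$$
By (8) and (S),
$$|\widehat\gamma-\gamma H_0(M,K)|\le2\omega(M^{-1-\delta})+H_0(M,K)\sup_{z\ge M/(2K)}|\Delta(z)|.$$
The supremum is $O_P(|\Delta(M/K)|)$ by regular variation, and (5) concludes the proof of i).

*Part ii).* Since $w$ is nondecreasing, there are $C_0$ and infinitely many integers $n$ with $w(n)\le C_0\log\log n$. We consider only these, taking $M=n$ for the others. Let $f=\tanh$. We first show that, for some $\epsilon>0$ and all large such $n$,
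$$P(F_N>\epsilon)\ge c(\log n)^{-1/2},\qquad\sqrt n\le N\le n.\tag{15}$$

In the notation of Lemma 5, let $P_\theta$ be the law obtained by multiplying $E_i$ by $1+\theta/\sqrt i$ for $k_0\le i\le k_1$, where $0<\theta\le1$. For large $N$, its Kullback–Leibler divergence from $P$ satisfies
$$\mathrm{KL}\le\frac{\theta^2}2\sum_{k_0\le i\le k_1}\frac1i\le\theta^2w(N).$$
This modification adds to $\sqrt K(H_0(N,K)-1)$ the quantity
$$\theta K^{-1/2}\sum_{k_0\le i\le K}\Phi(i/K)i^{-1/2}E_i.$$
Its variance is at most $\|\Phi\|^2/k_0$. Its mean tends to $\theta\beta_0$ when $K/k_0\to\infty$, where $\beta_0=\int s^{-1/2}\Phi(s)ds\in(0,\infty)$. Consequently,
$$E_\theta F_N\to E\tanh(\|\Phi\|G+\theta\beta_0)\ge3c_1\theta,$$
with $c_1>0$ independent of $\theta$.

Since $F_N\le1$, the event $\mathcal A=\{F_N>c_1\theta\}$ has $P_\theta(\mathcal A)\ge c_1\theta$ for large $N$. The entropy inequality $P_\theta(\mathcal A)\log(1/P(\mathcal A))\le\mathrm{KL}+\log2$ then gives $P(\mathcal A)\ge c_\theta e^{-\theta w(N)/c_1}$. Choosing $\theta\le c_1/(2C_0)$ proves (15).

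Now let $Y_t=V_t^{-\gamma}$ and $\mathcal F_t=\sigma(V_1,\dots,V_t)$. Cut time into consecutive blocks of lengths $n_j=\lceil\sqrt n\rceil\lceil\log n\rceil^{2j}$, ending at the times $t_j=n_1+\dots+n_j$. The number $J$ of complete blocks is equivalent to $\log n/(4\log\log n)$.

Let $F^{(j)}$ be $F_{n_j}$ computed from block $j$. Let $M$ be the first $t_j$ with $F^{(j)}>\epsilon$, or $t_J$ if there is none. Put $X_t=x$ for $t\le M$ and $X_t\notin B$ afterwards. Since $M$ is a stopping time, this is a design. By independence and (15), some $F^{(j)}$ exceeds $\epsilon$ with probability tending to one.

We claim that $\max_j|F^{(j)}-F_{t_j}|\to0$ in probability, where $F_{t_j}$ is computed from $V_1,\dots,V_{t_j}$. Lemma 2, the bound $r(K)=O(n^{-c})$ and a union bound allow us to replace all these quantities by their linearized versions. Since $t_{j-1}/n_j=O((\log n)^{-2})$, the changes of normalization and of $\mathcal Q$ are uniformly negligible. The contribution of the first $t_{j-1}$ observations has second moment $O((\log n)^{-2})$. A union bound over $J\le\log n$ blocks proves the claim.

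As $\widehat\gamma=\gamma H_0(M,K)$, we conclude that
$$E\tanh\big(\sqrt K(\widehat\gamma/\gamma-1)\big)=EF_M\ge\epsilon-o(1).$$
This rules out a centered Gaussian limit. ∎

**Proof of Proposition 1.** Let $b(s)=\lambda\int_s^1v^{-\rho-1}dv$. By (S) and Potter's bounds,
$$\sqrt k\left(\log\frac{q(u_ns|x)}{y_n}+\gamma\log s\right)=\sqrt k\int_s^1\Delta\left(\frac1{u_nv}\right)\frac{dv}v\to b(s)$$
uniformly on $(0,L]$. When $I_t=1$, the ratio $c_t=\pi_t/u_n$ tends uniformly to $1$. Applying (6) at $c_ts$, with $2L$ in place of $L$, gives
$$\log\frac{q_t(\pi_ts)}{y_n}=\gamma\log c_t-\gamma\log(c_ts)+k^{-1/2}\big(b(c_ts)+o(s^{-\eta})\big)$$
uniformly in $t$ and $s\in[1/(Lk),L]$. Since $b(c_ts)-b(s)\to0$ uniformly, (2) follows. The expression for $\Xi_n$, and hence (D1), follows from $c_t\to1$ and the uniform convergence theorem for regularly varying functions. ∎

**Proof of Proposition 2.** In case i), $D_t$ vanishes on $\mathcal F_0$-measurable variables, and (10) applies.

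In case ii), $\psi(\Xi)$ can be approximated in $L^2$ by $f(\mathbb B(s_1),\dots,\mathbb B(s_r))$, with $f$ bounded and Lipschitz and $s_1<\dots<s_r$. By joint convergence and (10), it suffices to treat $\Theta=f(\mathbb B_n(s_1),\dots,\mathbb B_n(s_r))$.

As in Lemma 1, the terms of the list not yet revealed are i.i.d. given $\mathcal F_t$. The martingale $E(\Theta|\mathcal F_t)$ therefore moves only at the first $\lfloor\ell_ns_r\rfloor$ retained times, and then by at most $C\ell_n^{-1/2}(1+|\varepsilon_t|)$. Put $\xi_t=(1+|\varepsilon_t|)^2$. For $\theta\in(0,1)$,
$$E[\xi_t\mathbb I\{V_t\le\theta\}|\mathcal F_{t-1}]\le\sqrt\theta+E[\xi_1\mathbb I\{\xi_1>\theta^{-1/2}\}]=:\phi(\theta).$$
Jensen's inequality gives $E\sum_tD_t[\Theta]^2\mathbb I\{V_t\le\theta\}\le C\phi(\theta)$. Since $\phi(\theta)\to0$ as $\theta\to0$ and $\max_tp_t\to0$ in probability, (10) yields (D2). ∎

**Proof of Proposition 3.** Let $\mathcal C=\{z:X(z)\in B\}\subset\mathcal C_0$. For a function $f$ with $0\le f\le\delta\mathbb I_{\mathcal C}$, put
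$$g_s(z)=E_z\exp\Big(-\sum_{0\le j<s}f(Z_j)\Big),\qquad a_s=\inf_zg_s(z),\qquad d_s=g_s-a_s,$$
with $g_s=1$ for $s\le0$. Both $g_s$ and $a_s$ are nonincreasing in $s$. The Markov property at the first entrance in $\mathcal C$ shows that $a_s=\inf_{\mathcal C}g_s$.

For $j\le r$, we have $g_s\ge P^jg_s-r\delta$. Averaging and using (7) gives $g_s\ge a_s+\epsilon\nu(d_s)-r\delta$ on $\mathcal C$. Hence
$$\nu(d_s)\le r\delta/\epsilon.\tag{16}$$

*Order of $M$.* Take $f=\delta\mathbb I_{\mathcal C}$. Taking expectations in
$$1-e^{-\delta M}=(e^\delta-1)\sum_{t<n}\mathbb I_{\mathcal C}(Z_t)\exp\Big(-\sum_{t\le j<n}f(Z_j)\Big)$$
gives $a_n\le1/(\delta m)$. With $\delta=1/(\theta m)$, Markov's inequality and (16) yield $P_\nu(M\le\theta m)\le e\theta+o(1)$.

We pass to the given initial law by the usual splitting construction. At a visit to a state $z\in\mathcal C_0$, draw $j$ uniformly in $\{1,\dots,r\}$ and wait $j$ steps. Accept the state reached with probability given by the density of $\epsilon\nu$ with respect to the left-hand side of (7). After a rejection, try again at the next visit.

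This produces an almost surely finite time $\tau$, not depending on $n$, after which the chain has law $P_\nu$. Shifting by $\tau$ changes $M$ by at most $\tau$. Together with $EM=m$, this proves $\log(M/m)=O_P(1)$. Under the further assumptions, (D1) follows, and $\kappa_n=(M/m)^{1-a}+o_P(1)$.

*Condition (D2).* By (10) and the Stone–Weierstrass theorem, it suffices to treat
$$\Theta=\exp(-\theta_1M/m-\theta_2\Lambda_n)=\exp\Big(-\sum_{t<n}f(Z_t)\Big),\qquad\theta_1,\theta_2\ge0,$$
where now $\delta=O(1/m)$. Let $R_t=d_{n-t}(Z_t)\in[0,1]$. Write $E_t$ for expectation given $\mathcal F_t$, and set $I_t=0$ for $t>n$.

Since $0\le Pg_{s-1}-g_s\le f$ and $a_{s-1}\ge a_s$, we have $E_tR_{t+1}\le R_t+\delta I_{t+1}$. Moreover, $E_{t+1}\Theta-E_t\Theta$ equals $R_{t+1}-E_tR_{t+1}$ times a factor in $[0,1]$. Thus
$$E\sum_tI_t|D_t[\Theta]|\le2E\sum_tI_{t+1}R_t+2\delta m.\tag{17}$$

Fix $\theta\in(0,1)$. By concavity,
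$$J_t=R_t^\theta+\delta^\theta I_{t+1}-E_tR_{t+1}^\theta\ge0,\qquad E\sum_tJ_t\le1+\delta^\theta m.$$
By (16), the set on which $\sum_{j=1}^rd_{n-t-j}\le2r^2\delta/\epsilon$ has $\nu$-measure at least $1/2$. When $I_{t+1}=1$, (7) shows that $Z_{t+j}$ belongs to this set with conditional probability at least $\epsilon/2$, for $j$ uniform in $\{1,\dots,r\}$. Hölder's inequality on the complement gives
$$\frac1r\sum_{j=1}^rE_tR_{t+j}^\theta\le C\delta^\theta+(1-\epsilon/2)^{1-\theta}(R_t+r\delta)^\theta.$$

On the other hand, $R_t^\theta-E_tR_{t+j}^\theta\le E_t\sum_{0\le i<r}J_{t+i}$ for each $j\le r$. It follows that
$$cI_{t+1}R_t^\theta\le E_t\sum_{0\le i<r}J_{t+i}+C\delta^\theta I_{t+1}.$$
Summing over $t$ and using $R_t\le R_t^\theta$, we find that (17) is $O(m^{1-\theta})$. This is $o(\sqrt k)$ as soon as $1-\theta<(1-a)/2$. ∎

## References

[1] Anscombe, F.J. (1952). Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48.

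[2] Benjamini, I., Kalai, G., Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* 90.

[3] Bibaut, A., Kallus, N. (2024). Demystifying inference after adaptive experiments. arXiv:2405.01281.

[4] Bladt, M., Glargaard, L., Henningsen, T. (2025). Conditional extreme value estimation for dependent time series. arXiv:2503.22366.

[5] Bobkov, S., Ledoux, M. (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields* 107.

[6] Brosamler, G.A. (1988). An almost everywhere central limit theorem. *Math. Proc. Cambridge Philos. Soc.* 104.

[7] Csörgő, S., Deheuvels, P., Mason, D. (1985). Kernel estimates of the tail index of a distribution. *Ann. Statist.* 13.

[8] Daouia, A., Gardes, L., Girard, S. (2013). On kernel smoothing for extremal quantile regression. *Bernoulli* 19.

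[9] Daouia, A., Hachem, J., Stupfler, G. (2026). Extreme value inference for heterogeneous heavy-tailed data: a derandomization theory. TSE Working Paper 1727.

[10] Daouia, A., Stupfler, G., Usseglio-Carleve, A. (2023). Inference for extremal regression with dependent heavy-tailed data. *Ann. Statist.* 51.

[11] Drees, H., de Haan, L., Resnick, S. (2000). How to make a Hill plot. *Ann. Statist.* 28.

[12] Einmahl, J.H.J., de Haan, L., Zhou, C. (2016). Statistics of heteroscedastic extremes. *J. R. Stat. Soc. B* 78.

[13] Erdős, P., Rényi, A. (1970). On a new law of large numbers. *J. Analyse Math.* 23.

[14] Gardes, L., Girard, S. (2008). A moving window approach for nonparametric estimation of the conditional tail index. *J. Multivariate Anal.* 99.

[15] Gardes, L., Stupfler, G. (2014). Estimating the conditional tail index with an integrated conditional log-quantile estimator in the random covariate case. Preprint.

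[16] Guerre, E. (2004). Design-adaptive pointwise nonparametric regression estimation for recurrent Markov time series. Preprint.

[17] Hill, B.M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3.

[18] Karlsen, H.A., Tjøstheim, D. (2001). Nonparametric estimation in null recurrent time series. *Ann. Statist.* 29.

[19] Kesten, H. (1962). Occupation times for Markov and semi-Markov chains. *Trans. Amer. Math. Soc.* 103.

[20] Lai, T.L., Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* 10.

[21] Li, S., Peng, L. (2026). Time-varying tails: estimation, inference, and risk measurement. arXiv:2611.06005.

[22] van der Vaart, A.W., Wellner, J.A. (1996). *Weak Convergence and Empirical Processes.* Springer.

[23] Wang, Q. (2014). Martingale limit theorem revisited and nonlinear cointegrating regression. *Econometric Theory* 30.
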